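\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{hypothesis}{Standing Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\scrE}{\mathcal{E}}
\newcommand{\scrM}{\mathcal{M}}
\newcommand{\scrU}{\mathcal{U}}
\newcommand{\nX}[1]{\lVert #1\rVert_{\mathcal X}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
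\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\sign}{sign}

\title{Convex variational regularization of linear inverse problems\\ is minimax optimal up to a logarithm\\ on symmetric convex signal classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilevel learning searches for the regularizer with which a convex variational model reconstructs best. We ask how good such a model can be. Consider a finite-dimensional linear inverse problem with $m\geq2$ measurements, white Gaussian noise of level $\sigma$, signals in a symmetric compact convex set, and an arbitrary norm for the reconstruction error. We prove that there is a convex regularizer $R$, independent of $\sigma$, such that least squares penalized by $\sigma R$ attains the minimax root mean square error at every noise level up to a factor $O(\log m)$. For Euclidean norms the factor is $O(\sqrt{\log m})$. The constants are universal, and the forward operator may be arbitrarily ill-conditioned or have a kernel. The proof also determines the minimax error, up to the same factors, in terms of entropy numbers. For general norms the loss is nearly sharp: on some instances every convex regularizer loses a factor of order $\log m/\log\log m$. The regularizer depends on the operator, the signal class and the norm. It is obtained from a fixed point theorem, and we do not claim that it can be computed efficiently.
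\end{abstract}

\section{Introduction}
\label{sec:intro}

Variational regularization is the standard way to stabilize an inverse problem \cite{EHN,BB}. Given a forward operator $K\in\R^{m\times n}$ and data
\begin{equation}\label{eq:data}
D=Kx+\sigma Z,\qquad Z\sim\mathsf N(0,\Id_m),
\end{equation}
one reconstructs the signal $x$ by solving, for $d=D$,
\begin{equation}\label{eq:LL}
x^{\ast}(\alpha,d)\in\argmin_{x'\in\R^n}\Big\{\frac12|Kx'-d|^2+\alpha R(x')\Big\}.
\end{equation}
Here $|\cdot|$ is the standard Euclidean norm, $R$ is a convex regularizer and $\alpha>0$ is its weight. Bilevel learning \cite{KP} treats \eqref{eq:LL} as a lower level problem and selects its ingredients from examples. In the stochastic formulation of Staudigl, Weissmann and van Leeuwen \cite{SWL}, the signal is a random vector $X$, and the upper level minimizes the expected reconstruction error over the parameters of the regularizer and of the experimental design.

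The analysis in \cite{SWL}, continued in \cite{ESTW}, bounds the cost of reaching a stationary point of this program. It does not say how small the optimal value can be. That is a question about the model itself: how much accuracy is lost by insisting that the reconstruction has the form \eqref{eq:LL}? The natural benchmark is the minimax error over a class $T$ of signals, that is, the best worst-case error of any reconstruction method. Tuning the weight of the obvious regularizer does not come close to it in general.

\begin{example}[Learning only the weight]
Let $K=\Id_m$ and $\sigma=1$, let $T$ be the Euclidean ball of radius $\tau=m^{1/4}$, and measure errors by $\nX{x}^2=x_1^2+|x|^2/\tau^2$. After rescaling the coordinates, this is a diagonal inverse problem on an ellipsoid. The estimator $(d_1,0,\dots,0)$ has mean square error at most $3$ on $T$. If $R$ depends only on $|x|$, the solution of \eqref{eq:LL} is a multiple $td$ of the data. Take $x=(\tau,0,\dots,0)$. With probability tending to one, $|Z_1|\leq\tau/2$ and $\sum_{i\geq2}Z_i^2\geq m/2$. The error is then at least $\tau/4$, because of the first coordinate if $t\leq1/2$ and because of the others if $t>1/2$. So a factor of order $m^{1/4}$ is lost, however $\alpha$ is chosen.
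\end{example}

We show that a suitable choice of $R$ reduces the loss to a logarithm. Our setting is the following.

\begin{hypothesis}
The set $T\subset\R^n$ is nonempty, compact and convex, with $T=-T$ and $T\neq\{0\}$. The matrix $K\in\R^{m\times n}$ and the norm $\nX{\cdot}$ on $\R^n$ are arbitrary. The data follow \eqref{eq:data} with $x\in T$.
\end{hypothesis}

\subsection{Challenges and related literature}

Problem \eqref{eq:LL} is governed by the Euclidean geometry of the data space, whereas the error is measured in an unrelated norm on the signal space. A bound on the fitted data $Kx^\ast$ passes to the reconstruction only through a stability estimate, and in general this loses the condition number of $K$. A second difficulty is that no particular basis or source condition is available. A third is that one regularizer has to serve all noise levels.

\paragraph{Minimax theory for inverse problems}
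For a single linear functional of the signal, affine estimators are nearly minimax on every convex class \cite{Don94}. For the whole signal, Juditsky and Nemirovski \cite{JN18,JN20} prove near-optimality of linear and polyhedral estimators, up to logarithmic factors and for arbitrary $K$. Their estimators are efficiently computable. Their guarantee requires $T$ and the dual unit ball of the norm to be ellitopes or spectratopes, which are sets with a particular quadratic description. This is the closest earlier result that we know. Optimal rates are also known for Besov classes and suitable smoothing operators, by thresholding \cite{Don95} and by convex Tikhonov regularization \cite{WSH}, and for certain sparsity classes in inverse learning \cite{RBHR}.

For $K=\Id$ and the standard norm, local entropy characterizes the minimax error on every bounded convex set \cite{Ney23}; see \cite{YB} for the underlying entropy method. Constrained least squares can miss this rate \cite{Cha}, and efficient near-optimal estimators exist under further symmetry assumptions \cite{Ney26}. We know of no earlier result that covers all symmetric convex classes together with all operators, even for estimators not of the form \eqref{eq:LL}.

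\paragraph{Learned and optimal regularizers}
Convex regularizers can be learned from rich parametric families \cite{Muk}. The optimal quadratic regularizer is identified in \cite{Alb}, and \cite{Leo} studies optimal regularizers for a data distribution under a geometric criterion. Posterior means can be written as penalized least squares estimators, with penalties that need not be convex \cite{GM}. For a fixed prior, convex penalties can be strictly worse than the Bayes estimator \cite{CM}. Our benchmark is the worst case over $T$, and we make no claim about the Bayes error of an individual prior. The bias of convex penalties at strong signals \cite{Bel} is the effect that our lower bound accumulates over many scales.

\paragraph{Residuals and optimal transport}
Requiring the residual of a denoiser to have the law of the noise is an idea used in \cite{DSM}. For one noise level and a given prior, the residual map that we construct is the optimal transport map from the data to the noise. Its contractivity is Caffarelli's theorem \cite{Caf}; see also \cite{Val}. Our construction adapts the entropic proof of that theorem by Fathi, Gozlan and Prod'homme \cite{FGP}, in which an iteration with the Ornstein--Uhlenbeck kernel preserves convexity. We add three things: the iteration also preserves the signal constraint, it accommodates many noise levels at once, and it selects a least favourable prior at the same time.

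\subsection{Main contributions and outline}

Under the Standing Hypothesis we prove the following. Put
\begin{equation}\label{eq:Lambda}
r\eqdef\max_{x\in T}|Kx|,\qquad \Lambda(\sigma)\eqdef1+\log\big(1+\min\{m,r/\sigma\}\big).
\end{equation}
\begin{enumerate}
\item There is one convex regularizer for which \eqref{eq:LL}, with the parameter choice $\alpha=\sigma$, is within a factor $C\Lambda(\sigma)$ of the minimax error for every $\sigma>0$. For Euclidean norms the factor is $C\sqrt{\Lambda(\sigma)}$ (Theorem~\ref{th:main}). The constant $C$ is universal. At a fixed signal-to-noise ratio $r/\sigma$, the factor stays bounded as the discretization is refined.
\item Up to the same factor, the minimax error equals the explicit entropy quantity \eqref{eq:E}.
\item For every large $m$ there are a class $T$ and a norm for which every convex regularizer loses a factor $c\log m/\log\log m$. This holds even for $K=\Id$ and a single known noise level (Theorem~\ref{th:lower}).
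\end{enumerate}

Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:problem} defines the benchmark. Section~\ref{sec:residual} constructs regularizers with Gaussian residuals. Section~\ref{sec:error} shows that such residuals force a small reconstruction error. Section~\ref{sec:lower} proves the lower bound. Three technical proofs are given in Appendix~\ref{app:proofs}.

\section{Notation and preliminaries}
\label{sec:prelim}

The letters $c,C$ denote positive universal constants, which may change between occurrences. Logarithms are natural unless a base is shown, and $\gamma$ is the standard Gaussian measure on $\R^m$. A norm is \emph{Euclidean} if it comes from an inner product. For a closed proper convex function $f$ we write $f^\ast$ for its conjugate and $\prox_f(y)\eqdef\argmin_w\{f(w)+\frac12|w-y|^2\}$. This map is $1$-Lipschitz and satisfies Moreau's identity \cite{BC}
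\begin{equation}\label{eq:Moreau}
\prox_{\sigma f^\ast}(d)=d-\sigma\prox_{f/\sigma}(d/\sigma).
\end{equation}
For a compact set $S\subset\R^n$ and an integer $k\geq1$, the \emph{entropy number} $\eps_k(S)$ is the least $\eps$ such that $2^k$ closed $\nX{\cdot}$-balls of radius $\eps$ cover $S$.

We use five classical results.
\begin{itemize}
\item \emph{Pr\'ekopa's theorem.} Integrating a log-concave function over some of its variables gives a log-concave function of the others.
\item \emph{Schauder--Tychonoff theorem.} A continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.
\item \emph{John's theorem.} A symmetric convex body $A$ of dimension $k$ contains a centred ellipsoid $E$ with $A\subset\sqrt k\,E$.
\item \emph{Fano's inequality.} If $M$ laws each have Kullback--Leibler divergence at most $\kappa$ from a common reference law, then every test between them has average error probability at least $1-(\kappa+\log2)/\log M$.
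\item \emph{Chi-square tails} \cite{LM}. For $t>0$, $\Pr(|\chi_k^2-k|\geq2\sqrt{kt}+2t)\leq2e^{-t}$.
\end{itemize}

\section{Problem formulation}
\label{sec:problem}

\subsection{The minimax benchmark}

For a Borel map $\hat x:\R^m\to\R^n$ define
\[
\Err(\hat x,\sigma)\eqdef\sup_{x\in T}\big(\Ex\nX{\hat x(Kx+\sigma Z)-x}^2\big)^{1/2},\qquad
\scrM(\sigma)\eqdef\inf_{\hat x}\Err(\hat x,\sigma).
\]
Let $S(t)\eqdef\{x\in T:|Kx|\leq t\}$. For bounded deterministic noise, the attainable accuracy is described by the modulus of continuity $\omega(t)\eqdef\max_{x\in S(t)}\nX{x}$; see \cite{EHN}. For white noise we use
\begin{equation}\label{eq:E}
\scrE(\sigma)\eqdef\sup_{k\geq1}\eps_k\big(S(\sigma\sqrt k)\big).
\end{equation}
Data generated by a signal in $S(\sigma\sqrt k)$ carry $O(k)$ bits about it, and $\eps_k$ is the accuracy that $k$ bits allow.

\begin{lemma}\label{lem:E}
The function $\scrE$ is positive and nondecreasing, and $\scrE(\sigma)/\sigma$ is nonincreasing. For all $\sigma>0$ and $x\in T$,
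\begin{gather}
\nX{x}\leq\omega(\sigma)\max\{1,|Kx|/\sigma\},\label{eq:modulus}\\
\tfrac12\omega(\sigma)\leq\scrE(\sigma)\leq16\scrM(\sigma)\leq16\sqrt{m+4}\;\omega(\sigma).\label{eq:compare}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:E}.
\end{proof}

\subsection{A compact family of regularizers}

Let $H(v)\eqdef\max_{x\in T}\inner{Kx,v}$ be the support function of $KT$. Denote by $\scrU$ the set of convex functions $u:\R^m\to\R$ such that
\begin{equation}\label{eq:U}
u(0)=0,\qquad u(w+v)-u(w)\leq H(v)\quad\text{for all }w,v\in\R^m.
\end{equation}
These functions are $r$-Lipschitz. The set $\scrU$ is nonempty and convex, and by the Arzel\`a--Ascoli theorem it is compact for locally uniform convergence.

Since $u\leq H$, we have $\dom u^\ast\subset KT$. Hence
\[
R_u(x)\eqdef\begin{cases}u^\ast(Kx),&x\in T,\\+\infty,&x\notin T,\end{cases}
\]
is closed, proper and convex. For $R=R_u$ and $\alpha=\sigma$, the solutions of \eqref{eq:LL} are exactly the points $x^\ast\in T$ with $Kx^\ast=\prox_{\sigma u^\ast}(d)$. In particular solutions exist, and the one of least norm $|\cdot|$ is a Borel function of $d$. By \eqref{eq:Moreau}, the normalized residual $(D-Kx^\ast)/\sigma$ for the data \eqref{eq:data} is
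\[
W(u,x,\sigma)\eqdef\prox_{u/\sigma}(Z+Kx/\sigma),
\]
and every solution satisfies
\begin{equation}\label{eq:errorid}
K(x^\ast-x)=\sigma\big(Z-W(u,x,\sigma)\big).
\end{equation}
Finally, the map $(u,t,y)\mapsto\prox_{tu}(y)$ is continuous on $\scrU\times(0,\infty)\times\R^m$. Indeed, the minimizer is unique and lies within distance $tr$ of $y$, and the objectives converge locally uniformly.

\section{Regularizers with Gaussian residuals}
\label{sec:residual}

For a fixed signal the residual is in general biased. We show that it can be made exactly Gaussian on average over the cases in which the regularizer performs worst. The notion of performance is arbitrary, provided that it is continuous in $u$.

\begin{proposition}\label{prop:equilibrium}
For $i=1,\dots,N$, let $x_i\in T$ and $\sigma_i>0$, and let $\ell_i:\scrU\to\R$ be continuous. There are $u\in\scrU$ and a probability vector $\pi\in\R^N$ such that
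\begin{itemize}
\item[(a)] if $\iota$ has law $\pi$ and is independent of $Z$, then $W(u,x_\iota,\sigma_\iota)$ has law $\gamma$;
\item[(b)] $\ell_i(u)=\max_j\ell_j(u)$ whenever $\pi_i>0$.
\end{itemize}
\end{proposition}

\begin{proof}
We solve a smoothed problem with parameter $\eta>0$ and then let $\eta\to0$.

\emph{Step 1: a self-map of $\scrU$.} Let $\rho_i\in(0,1)$ solve
\begin{equation}\label{eq:rho}
1-\rho_i^2=\rho_i\eta/\sigma_i,
\end{equation}
and define
\[
P_if(y)\eqdef\int f\Big(\rho_iy+\sqrt{1-\rho_i^2}\,g\Big)\,\gamma(dg).
\]
A pair of standard Gaussian vectors with correlation $\rho_i$ is exchangeable. Therefore
\begin{equation}\label{eq:symmetric}
\int f_1\,P_if_2\,d\gamma=\int f_2\,P_if_1\,d\gamma\qquad\text{for all Borel }f_1,f_2\geq0.
\end{equation}
Put $b_i\eqdef Kx_i/\sigma_i$. The vector $Z+b_i$ has density $L_i(y)\eqdef\exp(\inner{b_i,y}-|b_i|^2/2)$ with respect to $\gamma$. For $u\in\scrU$ and $\pi$ in the probability simplex $\Delta_N$, set
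\[
\psi_i\eqdef-\eta\log P_i\big(e^{-u/\eta}\big),\qquad
f_i\eqdef\eta\log L_i+\psi_i,\qquad
u^+\eqdef\eta\log\sum_{i=1}^N\pi_iP_i\big(e^{f_i/\eta}\big).
\]
By Pr\'ekopa's theorem $\psi_i$ is convex, and hence so is $f_i$. Mixtures of log-convex functions are log-convex by H\"older's inequality, so $u^+$ is convex.

Next, \eqref{eq:U} gives $\psi_i(y+v)-\psi_i(y)\leq\rho_iH(v)$. Since $\inner{Kx_i,v}\leq H(v)$, equation \eqref{eq:rho} yields
\[
f_i(y+v)-f_i(y)\leq(\eta/\sigma_i+\rho_i)H(v)=\rho_i^{-1}H(v).
\]
The operator $P_i$ multiplies a shift of its argument by $\rho_i$. Thus $u^+(w+v)-u^+(w)\leq H(v)$, and $u^+-u^+(0)\in\scrU$.

\emph{Step 2: the fixed point.} Let $\pi^+$ be the Euclidean projection of $\pi+(\ell_i(u))_{i\leq N}$ onto $\Delta_N$. Consider the self-map
\[
(u,\pi)\mapsto\big(u^+-u^+(0),\,\pi^+\big)
\]
of $\scrU\times\Delta_N$. For fixed $\eta$, all exponents in Step~1 grow at most linearly, uniformly in $u$. Dominated convergence shows that $u^+(w)$ is continuous in $(u,\pi)$ for each $w$. On $\scrU$, pointwise convergence implies locally uniform convergence. So the map is continuous and has a fixed point $(u,\pi)=(u_\eta,\pi_\eta)$.

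The identity $\pi^+=\pi$ says that $\sum_i\ell_i(u)(\pi_i'-\pi_i)\leq0$ for all $\pi'\in\Delta_N$. Equivalently,
\begin{equation}\label{eq:worst}
\sum_i\pi_i\ell_i(u)=\max_i\ell_i(u).
\end{equation}
Given $Z+b_i=y$, draw $W_i^\eta$ from the law with density $w\mapsto e^{(\psi_i(y)-u(w))/\eta}$ with respect to $\mathsf N(\rho_iy,(1-\rho_i^2)\Id_m)$. By the definition of $\psi_i$ this is a probability law. For Borel $\varphi\geq0$, identity \eqref{eq:symmetric} gives
\[
\sum_i\pi_i\Ex\varphi(W_i^\eta)
=\sum_i\pi_i\int e^{f_i/\eta}P_i\big(\varphi e^{-u/\eta}\big)\,d\gamma
=\int\varphi\,e^{(u^+-u)/\eta}\,d\gamma.
\]
At the fixed point $u^+-u$ is constant, and $\varphi=1$ shows that the constant is zero. Hence
\begin{equation}\label{eq:white}
\sum_i\pi_i\Ex\varphi(W_i^\eta)=\int\varphi\,d\gamma.
\end{equation}

\emph{Step 3: removing the smoothing.} The conditional Lebesgue density of $W_i^\eta$ is proportional to $e^{-V}$, where by \eqref{eq:rho}
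\[
V(w)=\frac1\eta\Big(u_\eta(w)+\frac{\sigma_i}{2\rho_i}|w-\rho_iy|^2\Big).
\]
This function is $(1-\rho_i^2)^{-1}$-strongly convex, with minimizer $\bar w=\prox_{\rho_iu_\eta/\sigma_i}(\rho_iy)$. Strong convexity and integration by parts give
\[
\Ex\big[|W_i^\eta-\bar w|^2\,\big|\,Z\big]
\leq(1-\rho_i^2)\,\Ex\big[\inner{\nabla V(W_i^\eta),W_i^\eta-\bar w}\,\big|\,Z\big]
=m(1-\rho_i^2).
\]
Choose a sequence $\eta\to0$ along which $(u_\eta,\pi_\eta)$ converges to some $(u,\pi)$. Then $\rho_i\to1$, and continuity of the proximal map shows that $W_i^\eta$ converges in law to $W(u,x_i,\sigma_i)$. Passing to the limit in \eqref{eq:white}, for bounded continuous $\varphi$, proves (a). Passing to the limit in \eqref{eq:worst} proves (b).
\end{proof}

\section{Error analysis}
\label{sec:error}

\subsection{From the data space to the signal space}

By \eqref{eq:errorid} and Proposition~\ref{prop:equilibrium}, the normalized error in the data space is a difference of two standard Gaussian vectors. We know nothing about their dependence. It turns out that a bound on exponential moments is enough.

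\begin{proposition}\label{prop:transfer}
Let $\xi$ be a random vector with values in $T$, and let $s>0$ and $h\geq0$. Suppose that $V\eqdef K\xi/s$ satisfies
\begin{equation}\label{eq:subg}
\Ex e^{\inner{v,V}}\leq e^{h+|v|^2/2}\qquad\text{for all }v\in\R^m.
\end{equation}
Put $J\eqdef\big\lceil\log_2\big(1+\min\{r^2/s^2,\,2m+4h\}\big)\big\rceil$. Then
\[
\big(\Ex\nX{\xi}^2\big)^{1/2}\leq\big(6J+4\sqrt{2+h}\big)\,\scrE(s).
\]
If the norm is Euclidean, then $\Ex\nX{\xi}^2\leq(36J+32+16h)\,\scrE(s)^2$.
\end{proposition}

\begin{proof}
We repeatedly quantize $\xi$ and replace it by the mean of its cell. Each round moves it by $O(\scrE(s))$ and, up to an additive term, halves its energy in the data space.

\emph{Step 1: two consequences of \eqref{eq:subg}.} Integrating \eqref{eq:subg} over $v\sim\mathsf N(0,\frac12\Id_m)$ gives $\Ex e^{|V|^2/4}\leq e^h2^{m/2}$. By Jensen's inequality $\Ex|V|^2\leq2m+4h$. Also $|V|\leq r/s$, so $\Ex|V|^2\leq2^J$.

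For an event $A$ of positive probability put $v=\Ex[V\mid A]$. Then
\[
e^{|v|^2}\leq\Ex[e^{\inner{v,V}}\mid A]\leq e^{h+|v|^2/2}/\Pr(A).
\]
Let $U$ be a random variable with finitely many values and Shannon entropy $\mathsf H(U)$. Taking logarithms and averaging over the level sets of $U$ gives
\begin{equation}\label{eq:meanentropy}
\Ex\big|\Ex[V\mid U]\big|^2\leq2\mathsf H(U)+2h.
\end{equation}
Bounds of this kind are standard; see for instance \cite{RZ}.

\emph{Step 2: a quantizer.} For each $k\geq1$ fix $2^k$ balls of radius $\scrE(s)$ covering $S(s\sqrt k)$. For $x\in T$ put
\[
k(x)\eqdef\max\big\{1,\lceil|Kx|^2/(9s^2)\rceil\big\},
\]
so that $x/3\in S(s\sqrt{k(x)})$. Let $Q(x)$ be the pair consisting of $k(x)$ and the index of the first ball of the corresponding cover that contains $x/3$. The map $Q$ has finitely many values, and each of its level sets lies in a ball of radius $3\scrE(s)$.

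Giving the weight $4^{-k}$ to each of the $2^k$ labels with first entry $k$ defines a probability distribution. Entropy is at most cross entropy. So for every $T$-valued random vector $\zeta$,
\begin{equation}\label{eq:quantizer}
2\mathsf H(Q(\zeta))\leq2\log4\cdot\Ex k(\zeta)\leq3+\frac{\Ex|K\zeta|^2}{2s^2}.
\end{equation}

\emph{Step 3: iteration.} Put $\xi_0\eqdef\xi$, $U_j\eqdef Q(\xi_j)$ and $\xi_{j+1}\eqdef\Ex[\xi_j\mid U_j]$. Since $T$ and norm balls are convex, we have almost surely
\begin{equation}\label{eq:increment}
\xi_j\in T,\qquad\nX{\xi_j-\xi_{j+1}}\leq6\scrE(s).
\end{equation}
For $j\geq1$ the label $U_j$ is a function of $U_{j-1}$. By induction and the tower property, $\xi_{j+1}=\Ex[\xi\mid U_j]$. Writing $a_j\eqdef\Ex|K\xi_j|^2/s^2$, we obtain from \eqref{eq:meanentropy} and \eqref{eq:quantizer} that
\[
a_{j+1}\leq\tfrac12a_j+3+2h.
\]
As $a_0\leq2^J$, it follows that $a_J\leq7+4h$. Lemma~\ref{lem:E} now gives
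\[
\Ex\nX{\xi_J}^2\leq\omega(s)^2(1+a_J)\leq16(2+h)\,\scrE(s)^2.
\]
Together with \eqref{eq:increment} and the triangle inequality, this proves the first claim. For a Euclidean norm, conditional expectation is an orthogonal projection, so
\[
\Ex\nX{\xi_j}^2=\Ex\nX{\xi_{j+1}}^2+\Ex\nX{\xi_j-\xi_{j+1}}^2.
\]
Summing over $j<J$ proves the second claim.
\end{proof}

\subsection{One regularizer for all noise levels}

Proposition~\ref{prop:equilibrium} makes the residual Gaussian only after averaging over the noise level. We will condition on a range of noise levels, at a cost that is logarithmic in the number of ranges. The next lemma shows that few ranges are needed, however ill-conditioned $K$ is. Call an interval \emph{flat} if $\scrE(\sigma)$ varies on it by a factor of at most $2$. Call it \emph{linear} if the same is true of $\scrE(\sigma)/\sigma$.

\begin{lemma}\label{lem:partition}
There are a finite partition of $(0,\infty)$ into intervals $I$ and numbers $q_I>0$ with $\sum_Iq_I\leq1$ such that the following holds. Each $I$ is flat or linear, $\Lambda$ varies on $I$ by a factor of at most $2$, and $\log(2/q_I)\leq C\Lambda(\sigma)$ for all $\sigma\in I$.
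\end{lemma}
\begin{proof}
See Appendix~\ref{app:partition}.
\end{proof}

\begin{theorem}\label{th:main}
Let the Standing Hypothesis hold. Put $\vartheta=1/2$ if $\nX{\cdot}$ is Euclidean, and $\vartheta=1$ otherwise. There is a closed proper convex function $R$ with $\dom R\subset T$, depending only on $K$, $T$ and the norm, with the following property. For every $\sigma>0$, problem \eqref{eq:LL} with $\alpha=\sigma$ has a solution for all $d$, and every Borel selection $x^\ast(\sigma,\cdot)$ of solutions satisfies
\[
\tfrac1{16}\scrE(\sigma)\leq\scrM(\sigma)\leq\Err\big(x^\ast(\sigma,\cdot),\sigma\big)\leq C\Lambda(\sigma)^{\vartheta}\scrE(\sigma)\leq16C\Lambda(\sigma)^{\vartheta}\scrM(\sigma),
\]
where $C$ is a universal constant.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:E}, only the third inequality needs a proof. Put $\phi(\sigma)\eqdef\Lambda(\sigma)^\vartheta\scrE(\sigma)$.

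\emph{Step 1: a continuous loss.} For $e\in3KT$ let
\[
\nu(e)\eqdef\min\{\nX{z}:z\in3T,\ Kz=e\}.
\]
This function is convex and finite. It is therefore continuous on the relative interior of $3KT$, which contains $2KT$. If $z\in2T$ and $z'$ attains $\nu(Kz)$, then $z-z'\in5S(0)$. Hence
\begin{equation}\label{eq:nu}
\nu(Kz)\leq\nX{z}\leq\nu(Kz)+5\omega(0)\qquad\text{for all }z\in2T.
\end{equation}
For $x\in T$ and $\sigma>0$ define
\[
\ell_{x,\sigma}(u)\eqdef\phi(\sigma)^{-2}\,\Ex\Big[\nu\big(\sigma(Z-W(u,x,\sigma))\big)^2\Big].
\]
By \eqref{eq:errorid} the argument of $\nu$ lies in $2KT$. Bounded convergence shows that $\ell_{x,\sigma}$ is continuous on $\scrU$.

\emph{Step 2: finitely many signals and noise levels.} Fix pairs $(x_i,\sigma_i)$, $i\leq N$. Let $u$, $\pi$ and $\iota$ be given by Proposition~\ref{prop:equilibrium} for $\ell_i=\ell_{x_i,\sigma_i}$. We claim that $\max_i\ell_i(u)\leq C_0$ for a universal constant $C_0$.

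Let $x^\ast$ be the least-norm solution for the regularizer $R_u$, the weight $\sigma_\iota$ and the data $Kx_\iota+\sigma_\iota Z$. Put
\[
\xi\eqdef\tfrac12(x^\ast-x_\iota)\in T,\qquad V_0\eqdef\tfrac12\big(Z-W(u,x_\iota,\sigma_\iota)\big).
\]
Then $K\xi=\sigma_\iota V_0$. Both $Z$ and $W(u,x_\iota,\sigma_\iota)$ have law $\gamma$, so by convexity
\[
\Ex e^{|\inner{v,V_0}|}\leq\Ex e^{|\inner{v,Z}|}\leq2e^{|v|^2/2}.
\]
For some interval $I$ of Lemma~\ref{lem:partition}, the event $A\eqdef\{\sigma_\iota\in I\}$ has probability at least $q_I$. Put $h\eqdef\log(2/q_I)$. For any random variable $t$ with values in $[0,1]$, the vector $tV_0$ then satisfies \eqref{eq:subg} under $\Pr(\cdot\mid A)$. On $A$, define $s$ and $\xi'$ as follows.
\begin{itemize}
\item If $I$ is flat, let $s$ be the largest $\sigma_i$ in $I$ and put $\xi'=\xi$. Then $K\xi'/s=(\sigma_\iota/s)V_0$ and $\scrE(s)\leq2\scrE(\sigma_\iota)$.
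\item Otherwise $I$ is linear. Let $s$ be the smallest $\sigma_i$ in $I$ and put $\xi'=(s/\sigma_\iota)\xi$. Then $K\xi'/s=V_0$ and $\scrE(s)/s\leq2\scrE(\sigma_\iota)/\sigma_\iota$.
\end{itemize}
In both cases $\xi'\in T$ and
\[
\frac{\nX{\xi}}{\phi(\sigma_\iota)}\leq4\,\frac{\nX{\xi'}}{\phi(s)}.
\]
Apply Proposition~\ref{prop:transfer} to $\xi'$ under $\Pr(\cdot\mid A)$. Lemma~\ref{lem:partition} gives $h\leq C\Lambda(s)$. We also have $J\leq C\Lambda(s)$: use the first entry of the minimum defining $J$ if $r/s\leq m$, and the second otherwise. Therefore $\Ex[\nX{\xi'}^2\mid A]\leq C\phi(s)^2$. The event $A$ depends only on $\iota$, so Proposition~\ref{prop:equilibrium}(b) and \eqref{eq:nu} yield
\[
\max_i\ell_i(u)=\Ex[\ell_\iota(u)\mid A]\leq\Ex\Big[\frac{4\nX{\xi}^2}{\phi(\sigma_\iota)^2}\,\Big|\,A\Big]\leq C_0.
\]

\emph{Step 3: compactness.} The sets $\{u\in\scrU:\ell_{x,\sigma}(u)\leq C_0\}$, for $x\in T$ and $\sigma>0$, are closed. By Step~2 any finitely many of them intersect. As $\scrU$ is compact, they have a common point $u$. Take $R=R_u$. By \eqref{eq:errorid} and \eqref{eq:nu}, every Borel selection satisfies
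\[
\Err\big(x^\ast(\sigma,\cdot),\sigma\big)\leq\sqrt{C_0}\,\phi(\sigma)+5\omega(0).
\]
Since $\omega(0)\leq\omega(\sigma)\leq2\scrE(\sigma)\leq2\phi(\sigma)$, the proof is complete.
\end{proof}

\subsection{Consequences for bilevel learning}

The two applications in \cite{SWL} are the selection of a regularizer and the selection of an experimental design. Theorem~\ref{th:main} bounds the optimal value in both, once all convex regularizers are admitted. Let $x_R^\ast$ denote the least-norm solution of \eqref{eq:LL} with $\alpha=1$. Infima over $R$ run over the closed proper convex functions for which solutions exist for all data.

\begin{corollary}
Let the Standing Hypothesis hold with a Euclidean norm, and fix $\sigma>0$.
\begin{itemize}
\item[(a)] For every $T$-valued random vector $X$ independent of $Z$,
\[
\inf_R\Ex\nX{x_R^\ast(KX+\sigma Z)-X}^2\leq C\log(2m)\,\scrM(\sigma)^2.
\]
One regularizer achieves this bound for all laws of $X$.
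\item[(b)] Let $(K_y)_{y\in\mathcal Y}$ be any family of designs with $m$ measurements each, and let $\Err_y$ and $\scrM_y$ refer to $K_y$. Then
\[
\inf_y\scrM_y(\sigma)\leq\inf_{y,R}\Err_y(x_R^\ast,\sigma)\leq C\sqrt{\log(2m)}\,\inf_y\scrM_y(\sigma).
\]
\end{itemize}
\end{corollary}
\begin{proof}
Absorb the weight $\sigma$ into the regularizer of Theorem~\ref{th:main}, and note that $\Lambda\leq C\log(2m)$. For (a), integrate over $X$. For (b), apply the theorem to each $K_y$.
\end{proof}

\begin{remark}
The theorem is invariant under translations of $T$, with $r$ measured from the centre. For example, the discrete images with grey values in $[0,1]$ and total variation at most a given bound form a set that is symmetric about the constant image $1/2$. The theorem thus covers tomography on this class with any choice of angles. A general compact convex set $T$ lies in a translate of $T-T$. For such a set we obtain the same upper bound with the minimax error of $T-T$ as the benchmark.
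\end{remark}

\section{A lower bound for general norms}
\label{sec:lower}

We now show that the factor in Theorem~\ref{th:main} cannot be replaced by a constant. The signals in our example are sparse combinations of blocks arranged on $J$ levels of a tree. A convex regularizer has to shrink the signal on many levels, and the norm adds these biases. An unrestricted estimator avoids this, because the mere location of a block identifies the directions used on all earlier levels.

\subsection{The construction}

Let $K=\Id_m$ and $\sigma=1$. For a sufficiently large integer $J$ put
\[
k_j\eqdef J^{4(j+1)}\quad(0\leq j\leq J),\qquad L\eqdef10\cdot2^Jk_J,\qquad B\eqdef200L^2J^2.
\]
Both $\log L$ and $\log B$ are $O(J\log J)$. A \emph{path} is a sequence $p=(i_1,s_1,\dots,i_J,s_J)$ with $i_j\in\{1,\dots,B\}$ and $s_j\in\{-1,1\}^{k_j}$. Its \emph{block} of level $j$ is the initial segment
\[
\beta_j(p)\eqdef(i_1,s_1,\dots,i_{j-1},s_{j-1},i_j).
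\]
For large $J$ we have $J\log B\leq k_0$, so the number of blocks of level $j$ is
\begin{equation}\label{eq:count}
B^j2^{k_1+\dots+k_{j-1}}\leq e^{2k_{j-1}}.
\end{equation}

\begin{lemma}\label{lem:embedding}
Let $m\geq m_J\eqdef60B^2k_J$. One can assign to each block $\beta$ of level $j\leq J$ a linear isometry $U_\beta:\R^{k_j}\to\R^m$ so that $\|U_\beta^\top U_{\beta'}\|_{\mathrm{op}}\leq1/B$ for all distinct blocks $\beta,\beta'$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:embedding}.
\end{proof}

Put $a_j(p)\eqdef U_{\beta_j(p)}s_j$, so that $|a_j(p)|^2=k_j$. Define
\begin{equation}\label{eq:instance}
T\eqdef\Big\{\sum_\beta U_\beta y_\beta:\sum_\beta|y_\beta|\leq L\Big\},\qquad
\nX{e}\eqdef\frac{|e|}{L}+\max_p\sum_{j=1}^J\frac{|\inner{e,a_j(p)}|}{k_j}.
\end{equation}
The Standing Hypothesis holds, and $r=L$.

\subsection{Unrestricted and nonexpansive reconstruction}

\begin{lemma}\label{lem:easy}
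For the instance \eqref{eq:instance} and all sufficiently large $J$, we have $\scrM(1)\leq21$.
\end{lemma}

\begin{proof}
Put $\tau_j\eqdef k_j/J^2$. Given data $d$, \emph{mark} a block $\beta$ of level $j$ if $|U_\beta^\top d|^2-k_j>11\tau_j$. For a path $p$, let $j(p)$ be the largest level at which its block is marked, with $j(p)=0$ if there is none. Set $t_j(p)\eqdef\inner{d,a_j(p)}$ for $j\leq j(p)$ and $t_j(p)\eqdef0$ otherwise. Let $\hat x$ be the least-norm minimizer over $x'\in T$ of
\[
F(x')\eqdef\max_p\sum_{j=1}^J\frac{|\inner{x',a_j(p)}-t_j(p)|}{k_j}.
\]

Fix $x=\sum_\beta U_\beta y_\beta$ with $\sum_\beta|y_\beta|\leq L$, and let $d=x+Z$. Put $\theta_\beta\eqdef|U_\beta^\top x|$. Lemma~\ref{lem:embedding} gives $\theta_\beta\leq|y_\beta|+1$, so at most $L$ blocks have $\theta_\beta>2$. A block of level $j$ determines the vectors $a_1(p),\dots,a_{j-1}(p)$ of every path through it. Let $\mathcal A$ be the set of vectors determined in this way by the blocks with $\theta_\beta>2$. This set is deterministic and has at most $LJ$ elements.

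Consider the event that, for all blocks $\beta$ of each level $j$ and all $a\in\mathcal A$,
\[
\big||U_\beta^\top Z|^2-k_j\big|\leq4\tau_j,\qquad
|\inner{U_\beta^\top x,U_\beta^\top Z}|\leq\theta_\beta\sqrt{6k_{j-1}},\qquad
|\inner{Z,a}|\leq J|a|.
\]
Use the chi-square bound with $t=3k_{j-1}$, the Gaussian tail bound and \eqref{eq:count}. The event fails with probability at most
\[
4\sum_{j=1}^Je^{-k_{j-1}}+2LJe^{-J^2/2}\leq e^{-J^2/4}.
\]
Since $2\theta_\beta\sqrt{6k_{j-1}}\leq\theta_\beta^2/2+\tau_j$, on the event we have
\[
\big||U_\beta^\top d|^2-k_j-\theta_\beta^2\big|\leq\tfrac12\theta_\beta^2+5\tau_j.
\]
Thus marked blocks satisfy $\theta_\beta>2$, and unmarked blocks satisfy $\theta_\beta\leq6\sqrt{k_j}/J$.

Now fix a path and consider the terms of the sum in $F(x)$.
\begin{itemize}
\item For $j<j(p)$ we have $a_j(p)\in\mathcal A$, so the term is at most $J/\sqrt{k_j}\leq1/J$.
\item For $j=j(p)$ the term is at most $|U_{\beta_j(p)}^\top Z|/\sqrt{k_j}\leq2$.
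\item For $j>j(p)$ the block is unmarked, so the term is at most $6/J$.
\end{itemize}
Hence $F(\hat x)\leq F(x)\leq9$, and $\nX{\hat x-x}\leq2+18=20$. Outside the event we still have $\nX{\hat x-x}\leq2+2LJ$. As $(2+2LJ)^2e^{-J^2/4}\leq1$ for large $J$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:hard}
For the instance \eqref{eq:instance}, every map $P:\R^m\to\R^m$ that is $1$-Lipschitz for $|\cdot|$ satisfies $\Err(P,1)\geq J/4$.
\end{lemma}

\begin{proof}
Write $e(x,z)\eqdef P(x+z)-x$. We may assume $\Err(P,1)\leq J$, so that
\begin{equation}\label{eq:energy}
\Ex|e(x,Z)|^2\leq L^2J^2\qquad\text{for all }x\in T.
\end{equation}
Put $\lambda_j\eqdef2^{-j}L/k_j\geq10$ and $x_p\eqdef\sum_j\lambda_ja_j(p)$. This vector and its partial sums lie in $T$. For a uniformly random path $p$ independent of $Z$, let
\[
b_j\eqdef\frac{\Ex|\inner{e(x_p,Z),a_j(p)}|}{k_j}.
\]
Then $\sum_jb_j\leq\Err(P,1)$.

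Fix $j$. We compare $x_p$ with its partial sum $x^-\eqdef\sum_{l<j}\lambda_la_l(p)$ under a coupling of the noise. Draw all entries of $p$ except $s_j$ uniformly and independently of $Z$. With $U\eqdef U_{\beta_j(p)}$ and an independent $G\sim\mathsf N(0,\Id_{k_j})$, set
\[
s_j\eqdef\sign(U^\top Z),\qquad Z'\eqdef Z-UU^\top Z+UG.
\]
Given the other entries, $Z'$ is standard Gaussian and independent of $U^\top Z$. So $p$ is uniform and independent of $Z'$.

Put $\delta\eqdef x_p-x^-$, $e^-\eqdef e(x^-,Z)$ and $e^+\eqdef e(x_p,Z')$. The Lipschitz property reads $|\delta+e^+-e^-|\leq|\delta+Z'-Z|$. Squaring and dropping $|e^+-e^-|^2$ gives
\begin{equation}\label{eq:bias}
-\inner{\delta,e^+}\geq\inner{\delta,Z-Z'-e^-}-\tfrac12|Z-Z'|^2.
\end{equation}
Take expectations. For $l>j$, the sign vector $s_l$ is centred and independent of $(\beta_l(p),Z,Z',e^-)$. Hence only the summand $\lambda_ja_j(p)$ of $\delta$ contributes on the right. We have
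\[
\Ex\inner{a_j(p),Z-Z'}=\sqrt{2/\pi}\;k_j,\qquad\tfrac12\Ex|Z-Z'|^2=k_j\leq\lambda_jk_j/10.
\]
The index $i_j$ is independent of $e^-$ and the earlier entries of $p$, taken jointly. By Lemma~\ref{lem:embedding}, the block Gram matrix of the $B$ isometries obtained by varying $i_j$ has norm at most $2$. With \eqref{eq:energy} this gives
\[
\Ex|U^\top e^-|^2\leq\frac{2L^2J^2}{B}=\frac1{100},\qquad\text{and so}\qquad\Ex\inner{a_j(p),e^-}\leq\frac{k_j}{10}.
\]
The right side of \eqref{eq:bias} therefore has mean at least $\lambda_jk_j/2$. The left side has mean at most $\sum_{l\geq j}\lambda_lk_lb_l$. Since $\lambda_lk_l=2^{-l}L$, we obtain
\[
\sum_{l\geq j}2^{j-l}b_l\geq\tfrac12.
\]
Summing over $j$ yields $2\sum_lb_l\geq J/2$.
\end{proof}

\begin{theorem}\label{th:lower}
For every sufficiently large $m$ there are a symmetric compact convex set $T\subset\R^m$ and a norm on $\R^m$ such that, for $K=\Id_m$ and $\sigma=1$, every closed proper convex $R$ and every $\alpha>0$ satisfy
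\[
\Err\big(x^\ast(\alpha,\cdot),1\big)\geq c\,\frac{\log m}{\log\log m}\,\scrM(1).
\]
The same bound holds for every reconstruction map that is $1$-Lipschitz for $|\cdot|$.
\end{theorem}

\begin{proof}
Take the largest $J$ with $m_J\leq m$. Since $\log m_J=O(J\log J)$, we have $J\geq c\log m/\log\log m$. The solution map $x^\ast(\alpha,\cdot)=\prox_{\alpha R}$ is $1$-Lipschitz. By Lemmas~\ref{lem:easy} and~\ref{lem:hard}, the error of any such map is at least $(J/84)\scrM(1)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For symmetric compact convex signal classes and white Gaussian noise, a convex lower level problem with the plain least squares data term costs at most a logarithmic factor in worst-case accuracy. This holds for every forward operator and every norm, with one regularizer and the parameter choice $\alpha=\sigma$. Over all such instances with $m$ measurements, the largest loss lies between $c\log m/\log\log m$ and $C\log m$ for large $m$. Besides this remaining gap, three questions are left open.
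\begin{itemize}
\item Euclidean norms: the norm in Theorem~\ref{th:lower} is not Euclidean. We do not know whether the factor $\sqrt{\Lambda}$ relative to $\scrM$ can be replaced by a constant for arbitrary $K$.
\item Classes without symmetry: our bound then involves $T-T$. A comparison with the minimax error of $T$ itself, for arbitrary $K$, would need a further argument.
\item Computation: it would be useful to know for which classes a regularizer of this quality has a short description, so that bilevel methods such as that of \cite{SWL} can search for it.
\end{itemize}

\appendix
\section{Technical proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:E}}
\label{app:E}

For $\lambda\geq1$ we have $S(t)\subset S(\lambda t)\subset\lambda S(t)$. This gives both monotonicity statements and \eqref{eq:modulus}. As $T\neq\{0\}$, it follows that $\omega(\sigma)>0$. If two balls of radius $\eps$ cover $S(\sigma)$ and $x\in S(\sigma)$, then one ball contains two of the points $-x,0,x$. Thus $\nX{x}\leq2\eps$, which proves $\omega(\sigma)\leq2\scrE(\sigma)$.

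Next let $0<\delta<\eps_k(S(\sigma\sqrt k))$. A maximal subset of $S(\sigma\sqrt k)$ with mutual distances greater than $\delta$ is a $\delta$-net, so it has more than $2^k$ points. Take $2^k+1$ of them and divide them by $4$. The resulting signals lie in $T$ and are more than $\delta/4$ apart. Their data laws have divergence at most $k/32$ from $\mathsf N(0,\sigma^2\Id_m)$. By Fano's inequality, every test between them has average error probability at least
\[
1-\frac{k/32+\log2}{\log(2^k+1)}\geq\frac14.
\]
Apply this to the test that selects the signal nearest to a given estimate. When the test errs, the estimation error is at least $\delta/8$. Hence $\scrM(\sigma)\geq\delta/16$, and $\scrE(\sigma)\leq16\scrM(\sigma)$.

Finally, let $\hat x$ be the least-norm minimizer of $|Kx'-D|$ over $x'\in T$. Projection onto $KT$ is nonexpansive, so $|K(\hat x-x)|\leq\sigma|Z|$. Applying \eqref{eq:modulus} to $(\hat x-x)/2\in T$ gives $\nX{\hat x-x}\leq\omega(\sigma)\max\{2,|Z|\}$. Therefore $\scrM(\sigma)\leq\sqrt{m+4}\,\omega(\sigma)$. \qed

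\subsection{Proof of Lemma~\ref{lem:partition}}
\label{app:partition}

If $r=0$, then $\scrE$ and $\Lambda$ are constant and one interval suffices. Let $r>0$. We first split $(0,\infty)$ into $O(m\log(2m))$ flat or linear intervals.

Apply John's theorem to $KT$ within its linear span. The inscribed ellipsoid has at most $m$ orthogonal semi-axes. Write them as $Kz_i$ with $z_i\in T$, and put $t_i\eqdef|Kz_i|>0$. Define
\[
g(\sigma)\eqdef\max\Big\{\omega(0),\ \max_i\,\min\{1,\sigma/t_i\}\nX{z_i}\Big\}.
\]
Since $\min\{1,\sigma/t_i\}z_i\in S(\sigma)$, we have $g\leq\omega$.

Conversely, let $x\in S(\sigma)$. Then $Kx=\sum_ic_iKz_i$ with $\sum_ic_i^2\leq m$ and $|c_i|\leq\sigma/t_i$. In particular $\sum_i|c_i|\leq m$ and $|c_i|\leq\sqrt m\min\{1,\sigma/t_i\}$. The vector $x-\sum_ic_iz_i$ lies in $(1+m)S(0)$. Hence
\[
\nX{x}\leq(1+m+m^{3/2})\,g(\sigma)\leq3m^2g(\sigma).
\]
With \eqref{eq:compare} this gives $g/2\leq\scrE\leq108m^3g$.

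The points $t_i$ cut $(0,\infty)$ into at most $m+1$ intervals, on each of which $g$ has the form $\max\{b,a\sigma\}$. So there is a partition into at most $2(m+1)$ intervals, on each of which $g(\sigma)$ or $g(\sigma)/\sigma$ is constant. On such an interval the monotone function $\scrE(\sigma)$, respectively $\scrE(\sigma)/\sigma$, varies by a factor of at most $216m^3$. Cutting at its dyadic values splits the interval into $O(\log(2m))$ flat or linear pieces.

Now put $p\eqdef\lceil\log_2m\rceil$. The required partition consists of the following intervals.
\begin{itemize}
\item The interval $[r,\infty)$, with weight $1/4$. On it $\scrE$ is constant and $1\leq\Lambda\leq1+\log2$.
\item For $1\leq j\leq p$, the interval $[2^{-j}r,2^{1-j}r)$, with weight $2^{-j-2}$. It is flat by Lemma~\ref{lem:E}. On it $\Lambda$ changes by at most $\log2$, and $\min\{m,r/\sigma\}\geq2^{j-1}$.
\item The nonempty intersections of $(0,2^{-p}r)$ with the $O(m\log(2m))$ intervals constructed above, with equal weights summing to $1/2$. On these, $\Lambda=1+\log(1+m)$.
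\end{itemize}
The weights sum to at most $1$, and in each case $\log(2/q_I)\leq C\Lambda$ on $I$. \qed

\subsection{Proof of Lemma~\ref{lem:embedding}}
\label{app:embedding}

Choose the isometries independently and uniformly at random. For distinct blocks and fixed unit vectors $y,y'$, the vectors $U_\beta y$ and $U_{\beta'}y'$ are independent and uniform on the unit sphere of $\R^m$. The standard bound on spherical caps gives
\[
\Pr\big(|\inner{U_\beta y,U_{\beta'}y'}|>1/(2B)\big)\leq2e^{-m/(8B^2)}.
\]
The unit sphere of $\R^k$ has a $1/4$-net with at most $9^k$ points. The operator norm of a matrix is at most twice the maximum of its bilinear form over such nets \cite[Chapter~4]{Ver}. By \eqref{eq:count} there are at most $e^{k_J}$ blocks in total. The conclusion of the lemma therefore fails with probability at most
\[
2e^{2k_J}81^{k_J}e^{-m/(8B^2)},
\]
which is less than $1$ for $m\geq60B^2k_J$. \qed

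\begin{thebibliography}{99}
\small

\bibitem{Alb} G.~S. Alberti, E.~De Vito, M.~Lassas, L.~Ratti and M.~Santacesaria. Learning the optimal Tikhonov regularizer for inverse problems. \emph{Advances in Neural Information Processing Systems} 34, 2021.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Second edition, Springer, 2017.

\bibitem{Bel} P.~C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

\bibitem{BB} M.~Benning and M.~Burger. Modern regularization methods for inverse problems. \emph{Acta Numerica} 27, 2018.

\bibitem{Caf} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.

\bibitem{CM} M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50, 2022.

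\bibitem{Cha} S.~Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42, 2014.

\bibitem{DSM} S.~Dittmer, C.-B. Sch\"onlieb and P.~Maass. Ground truth free denoising by optimal transport. arXiv:2007.01575.

\bibitem{Don94} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 1994.

\bibitem{Don95} D.~L. Donoho. Nonlinear solution of linear inverse problems by wavelet--vaguelette decomposition. \emph{Appl. Comput. Harmon. Anal.} 2, 1995.

\bibitem{ESTW} A.~Ebner, M.~Staudigl, Q.~Tran-Dinh and S.~Weissmann. Stochastic variance reduction methods for bilevel learning in inverse problems. arXiv:2612.40397.

\bibitem{EHN} H.~W. Engl, M.~Hanke and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem{FGP} M.~Fathi, N.~Gozlan and M.~Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. \emph{Calc. Var. Partial Differential Equations} 59, 2020.

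\bibitem{GM} R.~Gribonval and P.~Machart. Reconciling ``priors'' \& ``priors'' without prejudice? \emph{Advances in Neural Information Processing Systems} 26, 2013.

\bibitem{JN18} A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery from indirect observations. \emph{Math. Stat. Learn.} 1, 2018.

\bibitem{JN20} A.~Juditsky and A.~Nemirovski. On polyhedral estimation of signals via indirect observations. \emph{Electron. J. Stat.} 14, 2020.

\bibitem{KP} K.~Kunisch and T.~Pock. A bilevel optimization approach for parameter learning in variational models. \emph{SIAM J. Imaging Sci.} 6, 2013.

\bibitem{LM} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 2000.

\bibitem{Leo} O.~Leong, E.~O'Reilly, Y.~S. Soh and V.~Chandrasekaran. Optimal regularization for a data source. arXiv:2212.13597.

\bibitem{Muk} S.~Mukherjee, S.~Dittmer, Z.~Shumaylov, S.~Lunz, O.~\"Oktem and C.-B. Sch\"onlieb. Learned convex regularizers for inverse problems. arXiv:2008.02839.

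\bibitem{Ney23} M.~Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Trans. Inform. Theory} 69, 2023.

\bibitem{Ney26} M.~Neykov. Fast near-optimal estimation over symmetric norm balls. arXiv:2606.01554.

\bibitem{RBHR} A.~Rastogi, T.~A. Bubba, T.~Helin and L.~Ratti. Statistical inverse learning and $\ell^1$-regularization. arXiv:2607.07468.

\bibitem{RZ} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{Proceedings of AISTATS}, 2016.

\bibitem{SWL} M.~Staudigl, S.~Weissmann and T.~van Leeuwen. Derivative-free stochastic bilevel optimization for inverse problems. arXiv:2411.18100.

\bibitem{Val} S.~I. Valdimarsson. On the Hessian of the optimal transport potential. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5) 6, 2007.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

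\bibitem{WSH} F.~Weidling, B.~Sprung and T.~Hohage. Optimal convergence rates for Tikhonov regularization in Besov spaces. \emph{SIAM J. Numer. Anal.} 58, 2020.

\bibitem{YB} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1999.

\end{thebibliography}

\end{document}
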